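\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crt}{Criterion}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\title{A criterion for the correlogram of a stationary Gaussian process to be a covariance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the probability that the correlogram of a stationary Gaussian process is positive definite near the origin. For almost every length of observation it equals $1/2$ or $0$, and a series built from the spectral measure decides which. For the Ornstein--Uhlenbeck process the correlogram is almost surely not a covariance function on any interval of lags, however long the process is observed.
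\end{abstract}

\section{Introduction}

We ask how often the correlogram
\[
\hat\rho_T(\tau)=\frac1T\int_0^T X(t+\tau)X(t)\,dt,\qquad 0\le\tau\le A,
\]
is itself a covariance function. Here $X$ is a measurable real centered stationary Gaussian process. Its covariance function $\rho(\tau)=\int e^{i\mu\tau}F(d\mu)$ is continuous, and $\rho(0)>0$.

The accuracy of this unbiased estimator is studied in the books \cite{BK,IL}. Kozachenko and Troshki \cite{KT} bounded its deviation from $\rho$ in $L_p[0,A]$ and derived a test, which they applied to $\rho(\tau)=Be^{-a|\tau|}$ and $\rho(\tau)=Be^{-a\tau^2}$. It is classical that the usual biased estimator is always positive definite \cite{MJ} and that unbiased ones need not be; see the book \cite{Y} and the survey \cite{BO}. Corrections that restore positive definiteness were proposed in \cite{HFH,MP}. In discrete time, with a fixed number of lags and a nonsingular covariance matrix, consistency makes the probability of failure tend to zero. We know of no work that finds this probability in continuous time, where the answer is quite different.

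One obstruction is easy to see. For smooth $X$ we have $\hat\rho_T'(0+)=(X^2(T)-X^2(0))/(2T)$, whereas a covariance function is maximal at zero. So we need $|X(T)|\le|X(0)|$. Our aim is to find exactly when this is the only obstruction and what happens otherwise. Put
\begin{equation}\label{kappa}
F_k=F([k,k+1)),\quad m_k=k^2F_k,\quad
\kappa=\inf\Bigl\{c>0:\sum_{k\ge1}e^{-c/m_k}<\infty\Bigr\},
\end{equation}
where $e^{-c/0}=0$ and $\inf\emptyset=\infty$, and suppose that $|\rho(T)|<\rho(0)$.

If $\kappa<\infty$, then, almost surely, the correlogram is a covariance function near the origin if and only if $|X(T)|<|X(0)|$. This event has probability $1/2$. If $\kappa=\infty$, the probability is $0$ for almost every $T$, and for every $T$ under a mild regularity condition. No other assumption on $F$ is needed, and exceptional values of $T$ can exist. For a fixed interval $[0,A]$ and $T\to\infty$, the cases $\kappa=0$, $0<\kappa<\infty$ and $\kappa=\infty$ give three different behaviors. The two examples of \cite{KT} lie at opposite ends.

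The series in \eqref{kappa} is the one in Vakhania's criterion for boundedness of a sequence of independent Gaussian variables \cite{VTC}. Lemma~\ref{L1} is an identity of Gohberg--Semencul type \cite{GS}, and Lemma~\ref{L2} rests on the second moment method for mixtures used in signal detection \cite{IS}.

Section~\ref{s2} contains definitions and these two lemmas. Section~\ref{s3} treats the case $\kappa<\infty$, and Section~\ref{s4} the case $\kappa=\infty$. The criterion for a fixed interval of lags and the examples are given in Section~\ref{s5}.

\section{Some information about the quadratic form of the correlogram and Gaussian shifts}\label{s2}

We write $X(t)=\int e^{i\mu t}Z(d\mu)$ and regard $X$ as a Gaussian element of $L_{2,\mathrm{loc}}(\R)$. In particular, $\hat\rho_T$ is continuous. Functions in $L_2[0,A]$ are complex valued and are extended by zero. The symbol $\|\cdot\|$ denotes their norm or the operator norm. We put $\widetilde\varphi(\mu)=\int\varphi(s)e^{-i\mu s}ds$ and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The positive constants $c,C$ may change from line to line.

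\begin{defin}
Let $E_{T,A}$ be the event that the kernel $\hat\rho_T(|s-t|)$ is nonnegative definite on $[0,A]^2$. Put
\[
E_T=\bigcup_{A>0}E_{T,A},\qquad D_T=\{|X(T)|<|X(0)|\}.
\]
\end{defin}

By Krein's extension theorem \cite{Kr}, $E_{T,A}$ occurs exactly when $\hat\rho_T$ agrees on $[0,A]$ with the covariance function of some stationary process. These events increase as $A$ decreases.

\begin{defin}
The measure $F$ is \emph{regular} if there is $c>0$ such that $F(d\mu)\ge cF_k\,d\mu$ on $[k-1,k]$ for all large $k$.
\end{defin}

For instance, $F$ is regular if it has a density that is equivalent at $+\infty$ to a nonincreasing function.

For $\varphi\in L_2[0,A]$, put $r_\varphi(\tau)=\int\varphi(s+\tau)\overline{\varphi(s)}\,ds$ and
\[
B(x,y;\varphi)=\int_0^T\!\!\int_0^A x(t)y(t+\tau)\,2\re r_\varphi(\tau)\,d\tau\,dt,\qquad Q(x;\varphi)=B(x,x;\varphi).
\]
Then $Q(X;\varphi)=T\iint\hat\rho_T(|s-t|)\varphi(s)\overline{\varphi(t)}\,ds\,dt$. Thus $E_{T,A}=\{X\in\mathcal E\}$, where $\mathcal E$ is the closed set of real paths $x$ such that $Q(x;\varphi)\ge0$ for all $\varphi$.

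\begin{lem}\label{L1}
For a real path $x$, put
\[
G_T(x;\varphi)=\int_A^{T+A}|(x*\varphi)(u)|^2du,\qquad
V_u\varphi(v)=\int_0^v x(u+v-s)\varphi(s)\,ds,
\]
where $0\le v\le A$. Then
\begin{equation}\label{id}
Q(x;\varphi)=G_T(x;\varphi)+\|V_0\varphi\|^2-\|V_T\varphi\|^2 .
\end{equation}
\end{lem}

\begin{proof}
All four forms have real symmetric kernels. Let $s\le t$ and $p(w)=x(w)x(w+t-s)$. At $(s,t)$, the kernel of $G_T$ equals $\int_{A-t}^{T+A-t}p$, and that of $\|V_u\varphi\|^2$ equals $\int_u^{u+A-t}p$. So the right-hand side has kernel $\int_0^Tp$, as does $Q$.
\end{proof}

\begin{remark}
If $|\rho(T)|=\rho(0)$, then $X(\cdot+T)=\pm X$, and \eqref{id} gives $P(E_{T,A})=1$. If $|\rho(T)|<\rho(0)$, then $|X(0)|\ne|X(T)|$ a.s., and $P(D_T)=1/2$ by symmetry.
\end{remark}

The Cameron--Martin space $\mathcal H$ of $X$ consists of the functions $h(t)=\int e^{i\mu t}g(\mu)F(d\mu)$ with $g(-\mu)=\overline{g(\mu)}$, and $|h|_{\mathcal H}=\|g\|_{L_2(F)}$. The law of $X+h$ has density $\exp\{\xi_h-|h|_{\mathcal H}^2/2\}$ with respect to that of $X$, where $h\mapsto\xi_h$ is the canonical isometry onto the Gaussian space of $X$; see \cite{Bo}.

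\begin{lem}\label{L2}
Let $h_k\in\mathcal H$ be nonzero and pairwise orthogonal, and let $\sum_k\exp\{-|h_k|^2_{\mathcal H}\}=\infty$. Then
\[
\liminf_{k\to\infty}P\{X\in\mathcal E,\text{ but } X+h_k\notin\mathcal E\text{ or }X-h_k\notin\mathcal E\}=0 .
\]
\end{lem}

\begin{proof}
Complete $(h_k/|h_k|_{\mathcal H})$ to an orthonormal basis of $\mathcal H$. Given $\varepsilon>0$, choose a set $\mathcal E'$, determined by finitely many of the corresponding Gaussian coordinates, such that $P\{X\in\mathcal E\triangle\mathcal E'\}<\varepsilon$. Take $n$ so large that the shifts $\pm h_k$, $k\ge n$, do not affect these coordinates.

Put $w_k=\exp\{-|h_k|^2_{\mathcal H}\}$, and choose $n'$ with $S=\sum_{k=n}^{n'}w_k>\varepsilon^{-2}$. Let $J$ be independent of $X$, with $P\{J=k\}=w_k/S$ for $n\le k\le n'$. The variables $\xi_{h_k}$ are independent, so the density of the law of $X\pm h_J$ has variance
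\[
S^{-2}\sum_{k=n}^{n'}w_k^2(w_k^{-1}-1)\le S^{-1}<\varepsilon^2 .
\]
Hence $P\{X\pm h_J\in\mathcal E\triangle\mathcal E'\}<2\varepsilon$ and $P\{X\in\mathcal E,\ X\pm h_J\notin\mathcal E\}<3\varepsilon$ for each sign. Therefore, for some $k\ge n$, the probability in the statement is less than $6\varepsilon$.
\end{proof}

\section{Positive definiteness in the case $\kappa<\infty$}\label{s3}

Take $x=X$ in Lemma~\ref{L1}, and put $\Phi(v)=\int_0^v\varphi(s)\,ds$ on $[0,A]$. Then
\begin{equation}\label{K}
V_u\varphi=X(u)\Phi+K_u\Phi,\qquad
K_u\Phi(v)=\int_0^v\bigl(X(u+v-s)-X(u)\bigr)\Phi'(s)\,ds .
\end{equation}
The law of $(X(u),K_u)$ does not depend on $u$. Formally, $K_u$ is convolution with $X'$, which need not exist as a function.

\begin{lem}\label{L3}
Let $\kappa<\infty$ and fix $u$. Almost surely, $K_u$ extends to a bounded operator on $L_2[0,A]$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\|K_u\|\to0$ in probability as $A\to0$;
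\item[\rm(ii)] there is an absolute constant $C_0$ such that, for each $\beta>C_0e^A\sqrt\kappa$, the operator $K_u$ is a.s.\ the sum of a compact operator and an operator of norm less than $\beta$;
\item[\rm(iii)] if $\Psi\in C_c^\infty(0,A)$ and $\Phi_\lambda(v)=e^{i\lambda v}\Psi(v)$, then $\E\|K_u\Phi_\lambda\|^2\to0$ and $\E G_T(X;\Phi_\lambda')\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u=0$. The function
\[
L(z)=z\int_0^\infty e^{-zt}\bigl(X(t)-X(0)\bigr)dt=\int\frac{i\mu}{z-i\mu}\,Z(d\mu)
\]
is a.s.\ analytic for $\re z>0$. Let $\mathcal M_b$ be the Fourier multiplier with symbol $\lambda\mapsto L(b+i\lambda)$. If this symbol is bounded, then
\begin{equation}\label{mult}
K_0\Phi=e^{bv}\mathcal M_b(e^{-bv}\Phi)\quad\text{on }[0,A].
\end{equation}
Indeed, extend $\Phi$ beyond $A$ to an absolutely continuous function with compact support. This does not change $K_0\Phi$ on $[0,A]$, and the Laplace transform gives \eqref{mult} for the extension. Then let the extension tend to $\Phi\mathbf 1_{[0,A]}$ in $L_2$.

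For $j\ge0$, put $\gamma_j=\gamma_{-j}=\int_{j\le|\mu|<j+1}\mu^2F(d\mu)$. For $j\ge1$ we have $\gamma_j\le8m_j\to0$. Let $b\ge1$, and let
\[
\bar\gamma_n=c_b\sum_{j\in\mathbb Z}\frac{\gamma_j}{b^2+(n-j)^2},\qquad
c_b^{-1}=\sum_{j\in\mathbb Z}\frac1{b^2+j^2}\le\frac Cb .
\]
On the rectangle $R_n=\{|\re z-b|\le1/2,\ |\operatorname{Im}z-n|\le1\}$,
\begin{equation}\label{var}
\E|L(z)|^2=\int\frac{\mu^2F(d\mu)}{|z-i\mu|^2}\le\frac{C\bar\gamma_n}{b}.
\end{equation}
Put $\zeta_n=\sup_{|\lambda-n|\le1/2}|L(b+i\lambda)|$. By the mean value inequality, $\zeta_n^2$ is at most $8/\pi$ times the average of $|L|^2$ over $R_n$. A centered complex Gaussian variable $W$ with $\E|W|^2\le s$ satisfies $\E e^{|W|^2/(4s)}\le\sqrt2$. So Jensen's and Markov's inequalities give, with an absolute constant $C_1$,
\[
P\{\zeta_n>y\}\le2\exp\{-by^2/(C_1\bar\gamma_n)\}.
\]
Let $g_c(w)$ equal $e^{-c/w}$ on $[0,c/2]$ and continue along the tangent for $w>c/2$. This is a convex majorant of $e^{-c/w}$. The weights defining $\bar\gamma_n$ form a doubly stochastic matrix, and hence
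\begin{equation}\label{sum}
\sum_{n\in\mathbb Z}P\{\zeta_n>y\}\le2\sum_{j\in\mathbb Z}g_c(\gamma_j),\qquad c=by^2/C_1 .
\end{equation}
The right-hand side is finite for $c>8\kappa$ and tends to zero as $c\to\infty$, by dominated convergence. In particular, the symbol is a.s.\ bounded.

Taking $b=1/A$ in \eqref{mult} gives $\|K_0\|\le e\sup_n\zeta_n$, so \eqref{sum} proves (i). For $b=1$, the Borel--Cantelli lemma gives $\limsup_{|\lambda|\to\infty}|L(1+i\lambda)|\le\sqrt{8C_1\kappa}$. The part of the symbol on a bounded interval contributes a Hilbert--Schmidt operator to \eqref{mult}. This proves (ii).

By \eqref{var}, $\E|L(1+i\lambda)|^2$ is bounded and tends to zero at infinity. With \eqref{mult} and the Plancherel identity, this gives the first part of (iii). Finally, $\E G_T(X;\Phi'_\lambda)=T\int|\widetilde\Psi(\mu-\lambda)|^2\mu^2F(d\mu)\to0$ because $\gamma_j\to0$.
\end{proof}

\begin{thm}\label{T1}
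Let $\kappa<\infty$ and $|\rho(T)|<\rho(0)$. Then $E_T=D_T$ up to a null event. In particular, $P(E_T)=1/2$.
\end{thm}

\begin{proof}
By Lemma~\ref{L3}(i), there is a sequence $A_n\to0$ along which $\|K_0\|+\|K_T\|\to0$ a.s. So, almost surely, for all large $n$ and $A=A_n$,
\[
\|K_0\|+\|K_T\|<\bigl||X(0)|-|X(T)|\bigr| .
\]
On $D_T$, it follows from \eqref{K} that $\|V_0\varphi\|\ge\|V_T\varphi\|$ for all $\varphi$. By \eqref{id}, $E_{T,A}$ occurs.

Off $D_T$, we obtain $\|V_0\varphi\|^2-\|V_T\varphi\|^2\le-c\|\Phi\|^2$ with a random $c>0$. Take $\varphi=\Phi'_\lambda$ with $\|\Psi\|=1$ and integer $\lambda$. By Lemma~\ref{L3}(iii) and Fatou's lemma, $\liminf_\lambda G_T(X;\Phi'_\lambda)=0$ a.s. Hence $Q(X;\Phi'_\lambda)<0$ for some $\lambda$. Thus $E_{T,A_n}$ fails for all large $n$, and so does $E_T$.
\end{proof}

We now fix the interval of lags. Below, $\eta_1,\eta_2$ are independent $N(0,\rho(0))$ variables.

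\begin{thm}\label{T2}
Let $\kappa<\infty$, and let $\rho(\tau)\to0$ as $\tau\to\infty$. Then, for every $A>0$,
\[
\liminf_{T\to\infty}P(E_{T,A})\ge P\{|\eta_1|-|\eta_2|>3C_0e^A\sqrt\kappa\}>0 .
\]
If $\kappa=0$, then $P(E_{T,A}\triangle D_T)\to0$ and $P(E_{T,A})\to1/2$.
\end{thm}

\begin{proof}
Fix $\beta>C_0e^A\sqrt\kappa$ and $\varepsilon>0$. By Lemma~\ref{L3}(ii), there are a nonrandom orthogonal projection $\Pi$ of finite rank and a number $R$ such that the events
\[
\Omega_u=\{\|K_u(\mathrm{Id}-\Pi)\|\le\beta,\ \ |X(u)|+\|K_u\|\le R\}
\]
have probability greater than $1-\varepsilon$. Put
\[
g_T=\inf\{G_T(X;\varphi):\|\Phi\|=1,\ \|\Pi\Phi\|\ge\beta/(2R)\}.
\]
Suppose that $\Omega_0\cap\Omega_T$ occurs, $|X(0)|-|X(T)|>3\beta$, and $g_T\ge R^2$. Let $\|\Phi\|=1$. If $\|\Pi\Phi\|<\beta/(2R)$, then $\|K_u\Phi\|\le3\beta/2$ for $u=0,T$, whence $\|V_0\varphi\|\ge\|V_T\varphi\|$. Otherwise $G_T\ge R^2\ge\|V_T\varphi\|^2$. In both cases $Q(X;\varphi)\ge0$. The pair $(X(0),X(T))$ tends in law to $(\eta_1,\eta_2)$. So the first assertion follows once we show that the nondecreasing function $g_T$ tends to infinity a.s.

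Since $\rho\to0$, the measure $F$ has no atoms and $X$ is ergodic \cite{Ma}. Almost surely,
\[
\frac1T\int_{A+1}^T|X*\psi|^2du\to\int|\widetilde\psi|^2dF\qquad\text{for all }\psi\in L_2[0,A+1].
\]
For a countable dense set of $\psi$ this is the ergodic theorem. It extends to all $\psi$ because the upper limit of the left-hand side is at most $(A+1)\rho(0)\int|\psi|^2$. If $\psi\ne0$, the limit is positive, since the entire function $\widetilde\psi$ has at most countably many zeros. Hence, a.s.,
\begin{equation}\label{notL2}
X*\psi\notin L_2(A+1,\infty)\qquad\text{for all nonzero }\psi\in L_2[0,A+1].
\end{equation}

Suppose that $g_T$ is bounded for such a path. Choose $\varphi_j$ admissible in the definition of $g_j$ with $G_j(X;\varphi_j)\le C$. As distributions on $\R$, we have $\varphi_j=\Phi_j'+c_j\delta_A$, where $c_j=\Phi_j(A)$. Along a subsequence, $\Phi_j\to\Phi$ weakly, with $\Pi\Phi\neq0$, and
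\[
\frac{\varphi_j}{1+|c_j|}\to\nu=\alpha\Phi'+\alpha'\delta_A,\qquad \alpha+|\alpha'|=1 .
\]
Here $\nu\ne0$: otherwise integration would give $\alpha'=0$, and then $\Phi=0$. Let $\omega\in C_c^\infty(0,1)$ be a probability density. The functions $\psi_j=\varphi_j*\omega/(1+|c_j|)$ converge boundedly to $\psi=\nu*\omega$, and $\psi\neq0$ because $\widetilde\nu\,\widetilde\omega\not\equiv0$. By Young's inequality, $\int_{A+1}^{j+A}|X*\psi_j|^2du\le C$. Fatou's lemma now contradicts \eqref{notL2}.

The second assertion follows from the first, since $E_{T,A}\subset D_T$ a.s.\ by Theorem~\ref{T1}.
\end{proof}

The next theorem shows that for $\kappa=0$, off $D_T$, all but finitely many nonzero eigenvalues of the estimated covariance operator are negative.

\begin{thm}\label{T3}
Let $\kappa=0$ and $|\rho(T)|<\rho(0)$. Let $\Lambda_n$ be the eigenvalues of the operator with kernel $\hat\rho_T(|s-t|)$ on $L_2[0,A]$, in order of decreasing modulus. Then, almost surely,
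\[
\lim_{n\to\infty}n^2\Lambda_n=\frac{A^2}{\pi^2T}\bigl(X^2(0)-X^2(T)\bigr).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{L3}(ii), $K_0$ and $K_T$ are compact on every bounded interval. If $\Phi(A)=0$, then $X*\varphi=K_0\Phi$ on $[A,T+A]$, where $K_0$ acts on $L_2[0,T+A]$. For such $\varphi$, formulas \eqref{id} and \eqref{K} give
\[
Q(X;\varphi)=\bigl(X^2(0)-X^2(T)\bigr)\|\Phi\|^2+\langle S\Phi,\Phi\rangle
\]
with a compact operator $S$. For every $\varepsilon>0$, we have $|\langle S\Phi,\Phi\rangle|\le\varepsilon\|\Phi\|^2$ for all $\varphi$ in a closed subspace of finite codimension. The form $\varphi\mapsto\|\Phi\|^2$ has eigenvalues $A^2\pi^{-2}(n-1/2)^{-2}$. The minimax principle completes the proof.
\end{proof}

\section{Failure of positive definiteness in the case $\kappa=\infty$}\label{s4}

We shall add to $X$ a nearly harmonic function of high frequency and choose $\varphi$ so that $Q$ is nearly linear in its amplitude. One of the two signs of the amplitude then makes $Q$ negative, while Lemma~\ref{L2} says that such a shift does not take $X$ out of $\mathcal E$.

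In this section $x=\mu-\lambda$, and
\begin{gather*}
M^2(\lambda)=\int\frac{F(d\mu)}{1+x^2},\qquad
N^2(\lambda)=\int\frac{x^2F(d\mu)}{(1+x^2)^2},\\
\sigma_T^2(\lambda)=\int\frac{|e^{ixT}-1|^2}{1+x^2}F(d\mu).
\end{gather*}
We have $N\le M$ and $\sigma_T\le C(1+|T|)N$. As $\lambda\to\infty$, we have $M\to0$ and $N\ge c/\lambda$. In particular,
\begin{equation}\label{small}
M(\lambda)/\lambda=o(N(\lambda)).
\end{equation}

\begin{lem}\label{L4}
For fixed $T,A>0$, there are $c,C>0$ with the following property. Let $I\subset[1,\infty)$ be an interval of length at most $1$ with $F(I)>0$. Let $\lambda$ and $\Delta$ be the mean and the variance of the distribution $F(\cdot\cap I)/F(I)$. Then there are $\varphi\in L_2[0,A]$ and $\theta\in\{0,\pi/2\}$ such that
\[
h(t)=\frac1{F(I)}\int_I\cos(\mu t+\theta)F(d\mu),\qquad \ell=B(X,h;\varphi)+B(h,X;\varphi)
\]
satisfy
\begin{gather*}
\E|Q(X;\varphi)|\le CM(\lambda)N(\lambda),\qquad |Q(h;\varphi)|\le C(\Delta+1/\lambda),\\
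\|\ell\|_2\ge c\,\sigma_T(\lambda)-CM(\lambda)(\Delta+1/\lambda).
\end{gather*}
\end{lem}

\begin{proof}
Put $\Psi(s)=e^{(1+i)s}\min(s,A-s)$ on $[0,A]$, $\psi=\Psi'$, and $\varphi(s)=e^{i\lambda s}\psi(s)$. Since $\Psi$ is the convolution square of $e^{(1+i)s}\mathbf 1_{[0,A/2]}$,
\[
\widetilde\psi(x)=ix\Bigl(\frac{e^{(1+i-ix)A/2}-1}{1+i-ix}\Bigr)^2 .
\]
The only real zero of this function is $x=0$, and $|\widetilde\psi(x)|\le C|x|/(1+x^2)$.

Let $H(x)=\int_0^A\overline{r_\psi(\tau)}e^{ix\tau}d\tau$. Then $2\re H=|\widetilde\psi|^2$, and $|H(x)|\le C/(1+|x|)$ because $r_\psi$ is Lipschitz. From $r_\psi=-r_\Psi''$ we find
\[
H(0)=\overline{\langle\Psi',\Psi\rangle}=-i\|\Psi\|^2,\qquad H'(0)=-i\|\Psi\|^2 .
\]
Both numbers are nonzero, and $\re(H(x)-H(0))>0$ for $x\ne0$. Therefore
\begin{equation}\label{H}
|H(x)-H(0)|\ge c|x|/\sqrt{1+x^2},\qquad x\in\R .
\end{equation}

\emph{The bound for $Q(X;\varphi)$.} We have $\E G_T=T\int|\widetilde\psi(x)|^2dF\le CN^2$. Next,
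\[
V_u\varphi(v)=\int e^{i\mu(u+v)}\Bigl(\int_0^v\psi(s)e^{-ixs}ds\Bigr)Z(d\mu),
\]
and the inner integral has modulus at most $C/(1+|x|)$. Thus $\E\|V_u\varphi\|^2\le CM^2$ and $\E\|V_T\varphi-e^{i\lambda T}V_0\varphi\|^2\le C\sigma_T^2$. By \eqref{id} and the Cauchy--Schwarz inequality, $\E|Q(X;\varphi)|\le CN^2+CM\sigma_T\le CMN$.

\emph{An exact harmonic.} The function $q=2\re r_\varphi$ is bounded uniformly in $\lambda$, and
\[
q^*(\mu):=\int_0^Aq(\tau)e^{i\mu\tau}d\tau=H(\mu-\lambda)+\overline{H(-\mu-\lambda)} .
\]
Let $h_\theta(t)=\cos(\lambda t+\theta)$. Since $\re H(0)=0$,
\[
Q(h_\theta;\varphi)=\frac T2\re q^*(\lambda)+O(1/\lambda)=O(1/\lambda).
\]
With $e_\lambda(t)=e^{-i\lambda t}$, we have
\[
\ell_0:=B(X,e_\lambda;\varphi)+B(e_\lambda,X;\varphi)=\int\frac{e^{ixT}-1}{ix}\bigl(q^*(\mu)+q^*(-\lambda)\bigr)Z(d\mu),
\]
where
\[
q^*(\mu)+q^*(-\lambda)=H(x)-H(0)+\overline{H(-\mu-\lambda)}+H(-2\lambda).
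\]
By \eqref{H}, the part of $\ell_0$ coming from $H(x)-H(0)$ has norm at least $c\sigma_T$. The remaining part has norm at most $CM/\lambda$. To see this, use the symmetry of $F$ and the fact that one of $|\mu-\lambda|$, $|\mu+\lambda|$ is at least $\lambda$. The real and imaginary parts of $\ell_0$ correspond to $h_0$ and $h_{\pi/2}$. So for one of the two values of $\theta$,
\[
\|B(X,h_\theta;\varphi)+B(h_\theta,X;\varphi)\|_2\ge c\sigma_T-CM/\lambda .
\]

\emph{Passing to $h$.} As $\lambda$ is the mean, $h(t)-h_\theta(t)=\re(e^{i(\lambda t+\theta)}d(t))$, where
\[
d(t)=\frac1{F(I)}\int_I(e^{ixt}-1-ixt)F(d\mu),\qquad |d|+|d'|\le C\Delta\ \text{ on }[0,T+A].
\]
Hence $|Q(h;\varphi)-Q(h_\theta;\varphi)|\le C\Delta$. For $0\le u,u'\le A$, the spectral representation and integration by parts in $t$ give
\[
\Bigl\|\int_0^TX(t+u)e^{i\lambda t}d(t+u')\,dt\Bigr\|_2\le C\Delta M .
\]
Integrating over the lag, we see that replacing $h_\theta$ by $h$ changes $\ell$ by at most $C\Delta M$ in norm.
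\end{proof}

\begin{thm}\label{T4}
Let $\kappa=\infty$. Then $P(E_T)=0$ for all $T>0$ outside an additive subgroup of $\R$ of Lebesgue measure zero. If $\sup_km_k<\infty$, this holds whenever $|\rho(T)|<\rho(0)$. If $F$ is regular, it holds for all $T>0$.
\end{thm}

\begin{proof}
Call $T$ \emph{good} if there are constants $\varepsilon_0,C>0$ with the following property. For arbitrarily small $\delta>0$, there are disjoint intervals $I_n$ of length $\delta$ and positive $F$-measure, tending to $+\infty$, such that
\begin{gather}
\sum_n\exp\{-yM_n^2/F(I_n)\}=\infty\quad\text{for all }y>0,\label{a}\\
\Delta_nM_n\le C\sqrt\delta\,N_n,\label{b}\\
\sigma_T(\lambda_n)\ge\varepsilon_0N_n.\label{c}
\end{gather}
Here $\lambda_n,\Delta_n$ are as in Lemma~\ref{L4}, $M_n=M(\lambda_n)$, and $N_n=N(\lambda_n)$.

\emph{Step 1: $P(E_T)=0$ for good $T$.} Fix $A>0$ and a large $z$. Take $\delta\le z^{-4}$ as above, and let $\varphi_n,h_n,\ell_n$ be given by Lemma~\ref{L4}. The functions $h_n$ are orthogonal in $\mathcal H$, and $|h_n|^2_{\mathcal H}=1/(2F(I_n))$. By \eqref{a}, Lemma~\ref{L2} applies to the shifts $zM_nh_n$. If both paths $X\pm zM_nh_n$ belong to $\mathcal E$, then
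\begin{equation}\label{both}
zM_n|\ell_n|\le Q(X;\varphi_n)+z^2M_n^2Q(h_n;\varphi_n).
\end{equation}
By Lemma~\ref{L4}, \eqref{small}, \eqref{b} and \eqref{c}, for large $n$ we have
\[
z^2M_n^2|Q(h_n;\varphi_n)|\le CM_nN_n,\qquad \|\ell_n\|_2\ge cN_n,
\]
with $c,C$ independent of $z$. Thus the expected modulus of the right-hand side of \eqref{both} is at most $CM_nN_n$. By Markov's inequality, this side exceeds $\sqrt z\,M_nN_n$ with probability at most $C/\sqrt z$. The variable $\ell_n$ is centered Gaussian, so $P\{|\ell_n|\le N_n/\sqrt z\}\le C/\sqrt z$. Hence \eqref{both} has probability at most $C/\sqrt z$, and Lemma~\ref{L2} gives $P(E_{T,A})\le C/\sqrt z$. Since $z$ and $A$ are arbitrary, $P(E_T)=0$.

In the remaining steps $\delta=1/j$ with $j\in\mathbb N$. For each $k$ with $F_k>0$, we fix an interval $I\subset[k,k+1)$ of length $\delta$ with $F(I)\ge\delta F_k$. Its parameters satisfy $\Delta\le\delta^2$ and $M(\lambda)\le CM(k)$.

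\emph{Step 2: bounded $m_k$.} We use all large $k$ with $F_k>0$. The bound $F_k\le C/k^2$ gives $M(\lambda)\le C/\lambda\le CN(\lambda)$, which implies \eqref{b}. Also $M^2(\lambda)/F(I)\le C/(\delta m_k)$, so \eqref{a} follows from $\kappa=\infty$. Finally,
\[
\int|e^{ixT}-1|^2F(d\mu)=2\bigl(\rho(0)-\rho(T)\cos\lambda T\bigr)\ge2\bigl(\rho(0)-|\rho(T)|\bigr).
\]
If $|\rho(T)|<\rho(0)$, a fixed bounded interval of $\mu$ contributes at least half of this lower bound. Then $\sigma_T(\lambda)\ge c/\lambda$, and \eqref{c} holds. The remaining set $\{T:|\rho(T)|=\rho(0)\}$ is a closed proper subgroup of $\R$, and hence is countable. It equals $\{0\}$ if $F$ is regular, because $F$ then has a nonzero absolutely continuous part.

\emph{Step 3: unbounded $m_k$.} Let $k_n$ maximize $F_k\min(k,n)^2$ over $k\ge1$, and let $W_n$ be the maximum. Since $\max_{k\le n}m_k\le W_n\le m_{k_n}$, both $W_n$ and $k_n$ tend to infinity. For every $k\ge1$ we have $F_k\le W_n(k^{-2}+n^{-2})$. Hence, for large $n$,
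\[
M^2(k_n)\le C\bigl(W_n+\rho(0)\bigr)(k_n^{-2}+n^{-2})\le CF_{k_n}.
\]
Pass to a strictly increasing subsequence of $(k_n)$, and take the corresponding intervals $I_n$. Then $F(I_n)\ge c\delta M_n^2$, so \eqref{a} holds along every infinite subsequence. Furthermore, $\Delta_nF(I_n)=\int_{I_n}x^2dF\le4N_n^2$. Therefore
\[
\Delta_n^2\le4\delta^2N_n^2/F(I_n)\le C\delta N_n^2/M_n^2,
\]
which is \eqref{b}.

It remains to obtain \eqref{c} for infinitely many $n$. If $F$ is regular, then for every $T>0$,
\[
\sigma_T^2(\lambda_n)\ge cF_{k_n}\int_{k_n-1}^{k_n}|e^{ixT}-1|^2d\mu\ge c_TF_{k_n}\ge c_T'N_n^2 .
\]
In general, write $\lambda_{j,n}$ for the mean $\lambda_n$ obtained with $\delta=1/j$, and put
\[
U(T)=\limsup_{j\to\infty}\,\limsup_{n\to\infty}\frac{\sigma_T(\lambda_{j,n})}{N(\lambda_{j,n})},\qquad T\in\R .
\]
Every $T>0$ with $U(T)>0$ is good. Since $\sigma_{-T}=\sigma_T$ and $\sigma_{T+T'}\le\sigma_T+\sigma_{T'}$, the set $\{U=0\}$ is a Borel subgroup of $\R$. The inequality
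\[
\int_0^1|e^{ixT}-1|^2dT=2\Bigl(1-\frac{\sin x}x\Bigr)\ge\frac{cx^2}{1+x^2}
\]
gives $\int_0^1\sigma_T^2\,dT\ge cN^2$. The ratio $\sigma_T/N$ is uniformly bounded for $0\le T\le1$, so the reverse Fatou lemma, applied twice, yields $\int_0^1U^2(T)\,dT\ge c$. Thus the subgroup is proper. By the Steinhaus theorem, a proper measurable subgroup of $\R$ has measure zero.
\end{proof}

\section{The criterion for a fixed interval of lags}\label{s5}

It remains to show that the limit $1/2$ in Theorem~\ref{T2} requires $\kappa=0$.

\begin{thm}\label{T5}
Let $F$ be regular, $0<\kappa<\infty$, and $\rho(\tau)\to0$ as $\tau\to\infty$. Then $\limsup_{T\to\infty}P(E_{T,A})<1/2$ for every $A>0$.
\end{thm}

\begin{proof}
Let $\omega\ge0$ be a Schwartz function with $\omega(0)>0$ whose Fourier transform is supported in $(-1/2,1/2)$. For large $k$ with $m_k>0$, put
\[
\lambda_k=k-1/2,\qquad h_k(t)=\lambda_k^{-1}\omega(t)\sin\lambda_kt .
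\]
The transform $\widetilde h_k$ is bounded by $C/k$ and supported in $\{k-1<|\mu|<k\}$. By regularity, the $h_k$ are orthogonal elements of $\mathcal H$ with $|h_k|^2_{\mathcal H}\le C/m_k$. Fix $z>0$ with $Cz^2<\kappa$. Then Lemma~\ref{L2} applies to $zh_k$.

Take $\Psi\in C_c^\infty(0,A)$ with $\Psi\ge0$ and $\|\Psi\|=1$, and put $\varphi_k=(e^{i\lambda_kv}\Psi)'$. Let $w_u(v)=\int_0^v\omega(u+v-s)\Psi(s)\,ds$. Integration by parts shows that for the path $h_k$, uniformly in $u$ and $v$,
\begin{align*}
(h_k*\varphi_k)(u)&=\tfrac12e^{i\lambda_ku}(\omega*\Psi)(u)+O(1/k),\\
V_u\varphi_k(v)&=\tfrac12e^{i\lambda_k(u+v)}w_u(v)+O(1/k).
\end{align*}
The contribution of $X$ is described by \eqref{K} and Lemma~\ref{L3}(iii). So \eqref{id} gives, for fixed $T$,
\[
Q(X\pm zh_k;\varphi_k)\le X^2(0)-X^2(T)\pm zbX(0)+C_2z^2+z|X(T)|\,\|w_T\|+o(1),
\]
where $o(1)\to0$ in probability as $k\to\infty$. The constants $b=\langle w_0,\Psi\rangle>0$ and $C_2=\frac14(\int_\R|\omega*\Psi|^2+\|w_0\|^2)$ do not depend on $T$. By Lemma~\ref{L2}, almost surely on $E_{T,A}$,
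\[
X^2(0)-X^2(T)\ge zb|X(0)|-C_2z^2-z|X(T)|\,\|w_T\| .
\]
We also have $E_{T,A}\subset D_T$ a.s., and $\|w_T\|\to0$ as $T\to\infty$. Therefore
\[
\limsup_{T\to\infty}P(E_{T,A})\le P\bigl\{\eta_1^2-\eta_2^2\ge\max(0,\,zb|\eta_1|-C_2z^2)\bigr\}<\tfrac12 .\qedhere
\]
\end{proof}

Theorems~\ref{T2}, \ref{T4} and \ref{T5} combine as follows.

\begin{crt}\label{crit}
Let $F$ be regular, let $\rho(\tau)\to0$ as $\tau\to\infty$, and fix $A>0$. Consider the probability that $\hat\rho_T$ is a covariance function on $[0,A]$.
\begin{enumerate}
\item[\rm(a)] It tends to $1/2$ as $T\to\infty$ if and only if $\sum_ke^{-c/m_k}$ converges for all $c>0$.
\item[\rm(b)] It equals $0$ for all $T$ if and only if this series diverges for all $c>0$.
\item[\rm(c)] Otherwise its lower and upper limits lie strictly between $0$ and $1/2$.
\end{enumerate}
\end{crt}

\begin{remark}
We do not determine whether a limit exists in case (c).
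\end{remark}

The first two examples concern the covariance functions considered in \cite{KT}. In both, $B>0$ and $a>0$.

\begin{ex}
Let $\rho(\tau)=Be^{-a|\tau|}$. The spectral density is $Ba/(\pi(a^2+\mu^2))$, so $m_k\to Ba/\pi$ and $\kappa=\infty$. For every $T>0$, with probability one, there is no interval $[0,A]$ on which $\hat\rho_T$ is a covariance function. This holds although $\hat\rho_T\to\rho$ in probability in every $L_p[0,A]$, $1\le p<\infty$.
\end{ex}

\begin{ex}
Let $\rho(\tau)=Be^{-a\tau^2}$. As for every mean square differentiable process, $\sum m_k<\infty$. Since $e^{-c/m}\le m/c$, we get $\kappa=0$. Thus $P(E_T)=1/2$ for all $T$, and $P(E_{T,A})\to1/2$ for all $A$. With probability exactly $1/2$, the estimated covariance operator has only finitely many positive eigenvalues.
\end{ex}

\begin{ex}
Let $F$ have a density $f(\mu)\sim b\mu^{-2}(\log\mu)^{-\alpha}$ as $\mu\to\infty$, where $b>0$. Then $\kappa=0$ for $\alpha>1$, $\kappa=b$ for $\alpha=1$, and $\kappa=\infty$ for $\alpha<1$. So all three cases of Criterion~\ref{crit} occur.
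\end{ex}

\begin{ex}
We show that the exceptional set in Theorem~\ref{T4} cannot be reduced to $\{T:|\rho(T)|=\rho(0)\}$. Let $X=X_1+X_2$, where
\[
X_1(t)=\sum_{n\in\mathbb Z}\xi_ne^{int},\qquad X_2(t)=\alpha_1\cos\sqrt2t+\alpha_2\sin\sqrt2t .
\]
Here $\xi_{-n}=\overline{\xi_n}$, and the $\xi_n$, $n\ge0$, are independent centered Gaussian variables, circular for $n\geq1$, with $\E|\xi_n|^2=(1+n)^{-4/3}$. The standard Gaussian vector $\alpha=(\alpha_1,\alpha_2)$ is independent of $X_1$. Then $\kappa=\infty$ and $|\rho(T)|<\rho(0)$ for all $T>0$. We claim that $P(E_{2\pi})>0$.

Let $T=2\pi$ and $w(\mu)=(1+|\mu|)^{-3/2}$, and write $\|\cdot\|_w$ for the norm of $L_2(w\,d\mu)$. By \eqref{id}, $Q(X_1;\varphi)=2\pi\sum_n|\xi_n|^2|\widetilde\varphi(n)|^2$. For $n\ne0$ we have $P\{|\xi_n|^2<w(n)\}\le|n|^{-1/6}$. By the Borel--Cantelli lemma, there is a random $c>0$ such that each block $J=[7j,7j+7)$ contains an integer $n_J$ with $|\xi_{n_J}|^2\ge cw(n_J)$. Also,
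\[
\int_J|\widetilde\varphi|^2\le14|\widetilde\varphi(n_J)|^2+98\int_J|\widetilde\varphi\,'|^2 .
\]
Since $\varphi$ is supported in $[0,A]$, we have $\widetilde\varphi\,'=\widetilde\varphi*A^2p(A\,\cdot)$ for a fixed Schwartz function $p$. Hence, for $A\le1$,
\[
\|\widetilde\varphi\,'\|_w\le\|\widetilde\varphi\|_w\int A^2|p(Ay)|(1+|y|)^{3/4}dy\le CA^{1/4}\|\widetilde\varphi\|_w .
\]
Summing over the blocks, we get $Q(X_1;\varphi)\ge c\|\widetilde\varphi\|_w^2$ for a sufficiently small nonrandom $A$.

The form $Q(X;\varphi)-Q(X_1;\varphi)$ has kernel $\sum_\nu b_\nu e^{i\nu|s-t|}$, where $\nu$ runs over $\mathbb Z\cup\{\pm\sqrt2\}$. If $|\alpha|\le1$, then $|b_\nu|\le C|\alpha|(1+|\nu|)^{-8/5}$, where $C$ depends only on $X_1$. Let $\chi$ be a smooth even cutoff equal to $1$ on $[-A,A]$. The Fourier transform of $\chi(\tau)e^{i\nu|\tau|}$ at $\mu$ is $O((1+||\nu|-|\mu||)^{-1})$, and it is $O((1+|\nu|)\mu^{-2})$ for $|\nu|\le|\mu|/2$. Summation over $\nu$ gives
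\[
|Q(X;\varphi)-Q(X_1;\varphi)|\le C|\alpha|\,\|\widetilde\varphi\|_w^2 .
\]
Given $X_1$, the event $|\alpha|<\min(1,c/C)$ has positive probability, and it implies $E_{2\pi,A}$.
\end{ex}

\end{document}
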